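# A Sharp Repetition Threshold for Strong Convergence of a Linear Split Feasibility Iteration

Claude

*Autonomous unpublished manuscript*

We study the split feasibility iteration in which the $m$th power of one linear nonexpansive mapping $T$ is used for $r_m$ consecutive steps, assuming that $I-T$ has closed range. If $r_m\asymp\log^a(m+1)$ with $0\le a\le 8/3$, the iterates converge strongly for every bounded linear operator $A$ and every step size with $0<\gamma\|A\|^2<1$. For each $a>8/3$, some rule of that order admits a counterexample in which $T$ is orthogonal and $A$ is an isometry. Deng's triangular rule $r_m=m$ also admits such a counterexample.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. The split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$. When $C$ and $Q$ are fixed point sets of asymptotically strict pseudocontractions, the usual algorithms apply higher and higher powers of the mappings. To treat countable families, Deng [2] used the exponents $1,2,2,3,3,3,\ldots$.

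We ask how much repetition of exponents is compatible with strong convergence in a very favorable case: $C=H_1$, and $Q$ is the fixed point set $F(T)$ of a linear nonexpansive mapping for which $I-T$ has closed range. The solution set is then the subspace

$$\Gamma=\{x\in H_1:TAx=Ax\}.\tag{1}$$

Repeating the exponent $m$ on the order of $\log^a(m+1)$ times guarantees strong convergence exactly when $a\le8/3$ (Theorems 7 and 9). Example 10 shows what this means for the strong convergence theorem of [2].

## 2. Preliminaries

We write $f\lesssim g$ if $f$ is at most a constant times $g$, and $f\asymp g$ if also $g\lesssim f$. Constants may depend on fixed data but not on running indices.

**Definition 1.** A *repetition rule* is a sequence $\{r_m\}$ of positive integers. Put $\nu_1=1$, $\nu_{m+1}=\nu_m+r_m$, and $m_n=m$ for $\nu_m\le n<\nu_{m+1}$. The associated iteration is

$$x_{n+1}=x_n+\gamma A^*(T^{m_n}-I)Ax_n.\tag{2}$$

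*Remark 2.* By the open mapping theorem, $I-T$ has closed range if and only if, for some $c_0$,

$$d(w,F(T))\le c_0\|w-Tw\|,\qquad w\in H_2.\tag{3}$$

Increasing powers go back to Schu [3]. The rule $r_m=1$ gives a special case of the algorithm of Chang et al. [4], whose strong convergence result assumes semicompactness. The rule $r_m=m$ gives algorithm (15) of [2] with $S_i=I$ and $T_i=T$.

With a constant exponent, linear data always give strong convergence [5]. The examples of merely weak convergence due to Hundal [6], and recent ones such as [7, 8], are nonlinear. The linear examples of Paszkiewicz [9] and Kopecká and Müller [10] apply several projections in a specially constructed order. In (2) there is only one mapping, and the schedule is prescribed.

We borrow two ideas. A path turning slowly through an orthonormal sequence appears in [6, 9]. The concluding step of our convergence proof adapts Jones's argument for projection pursuit [11].

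**Lemma 3** (see [12]). *For a linear contraction $T$ on a complex Hilbert space $H$, there is a unitary $U$ on a Hilbert space containing $H$ such that $T^m=P_HU^m|_H$ for all $m\ge0$.*

**Lemma 4** (Mertens; see [13]). *For $L\ge2$, the product of $1-1/p$ over the primes $p\le L$ is $\asymp1/\log L$.*

**Lemma 5.** *Let $M$ be an integer and $2\le L\le M$. Let $\mathcal M$ consist of the integers in $[M,2M)$ with no prime factor at most $L$. For every unitary $U$ and all vectors $Y_m$,*

$$\Big\|(I-U)\sum_{m\in\mathcal M}Y_m\Big\|^2\lesssim\frac ML\sum_{m\in\mathcal M}\big(\|Y_m\|^2+L^2\|(I-U^m)Y_m\|^2\big),\tag{4}$$

*with an absolute constant.*

*Proof.* Write $|\theta|_{\mathbb Z}=d(\theta,\mathbb Z)$. We claim that, for real $\theta$ and $\delta\ge1/L$,

$$|\theta|_{\mathbb Z}\cdot\#\{m\in\mathcal M:|m\theta|_{\mathbb Z}\le\delta\}\lesssim\delta M.\tag{5}$$

Let $q\ge1$ be the least integer with $|q\theta|_{\mathbb Z}\le2\delta$. The claim is clear if $q=1$. The integers counted are at least $q$ apart, so it also holds if $q\ge1/(2\delta)$.

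Otherwise $2\le q<1/(2\delta)\le L$, and $\theta=p/q+\beta$ with $\gcd(p,q)=1$ and $q|\beta|\le2\delta$. No element of $\mathcal M$ is divisible by $q$. If $|\beta|\le1/(4qM)$, then $|m\theta|_{\mathbb Z}\ge1/(2q)>\delta$ throughout $\mathcal M$.

If $|\beta|>1/(4qM)$, each counted $m$ satisfies $|m\beta-k/q|\le\delta$ and $mp\equiv-k\pmod q$ for some integer $k$. There are at most $qM|\beta|+2\le9qM|\beta|$ possible values of $k$. Each allows at most $4\delta/(q|\beta|)$ values of $m$. This proves (5).

Applying (5) with $\delta=2^k/L$, $k\ge0$, gives

$$\sum_{m\in\mathcal M}\frac{|1-z|^2}{1+L^2|1-z^m|^2}\lesssim\sum_{k\ge0}4^{-k}\frac{2^kM}{L}\lesssim\frac ML\qquad(|z|=1).$$

Put $W_m=I+L^2(I-U^m)^*(I-U^m)$. By the spectral theorem, $\sum_m\|W_m^{-1/2}(I-U^*)g\|^2\lesssim M/L$ for unit vectors $g$. Pairing these vectors with $W_m^{1/2}Y_m$ and using Cauchy–Schwarz yields (4). □

## 3. Main Results

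Lemma 6 and Theorem 7 use the following conditions:

(a) $A$ is bounded and linear, and $0<\gamma\|A\|^2<1$;

(b) $T$ is linear and nonexpansive and satisfies (3).

Complexify the spaces and take $U$ from Lemma 3. The subspace $F(T)=F(T^*)$ reduces $T$. Regard $B=P_{F(T)^\perp}A$ as a map into the dilation space. Then $\Gamma=\ker B$, and (2) becomes

$$x_{n+1}=x_n-\gamma B^*\xi_n,\qquad\xi_n=(I-U^{m_n})Bx_n.\tag{6}$$

By (3),

$$\|Bx\|\le c_0\|(I-U)Bx\|.\tag{7}$$

Put $\mathcal E_m=\sum_{\nu_m\le n<\nu_{m+1}}\|\xi_n\|^2$.

**Lemma 6.** *Under (a) and (b), for every repetition rule:*

(I) $\|x_{n+1}\|^2\le\|x_n\|^2-\gamma(1-\gamma\|A\|^2)\|\xi_n\|^2$, *and hence $\sum_m\mathcal E_m<\infty$;*

(II) *for each $m$ there is $n(m)\in[\nu_m,\nu_{m+1})$ such that*

$$\|Bx_{n(m)}\|^2+\sqrt{r_m}\,\|\xi_{n(m)}\|^2\lesssim\mathcal E_m+\mathcal E_{m+1}.\tag{8}$$

*Proof.* (I) Expand the square in (6) and use $2\operatorname{Re}\langle\xi_n,Bx_n\rangle=\|\xi_n\|^2$.

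(II) Among the last $\lceil\sqrt{r_m}\rceil$ indices with exponent $m$, choose $n=n(m)$ with $\|\xi_n\|^2\le\mathcal E_m/\sqrt{r_m}$.

While the exponent is $m$, the same linear contraction is applied at each step. The step lengths are therefore nonincreasing, and their squares sum to $O(\mathcal E_m)$. Each of the last $\lceil\sqrt{r_m}\rceil$ steps thus has length $O(\sqrt{\mathcal E_m/r_m})$, so $\|x_n-x_{\nu_{m+1}}\|\lesssim\sqrt{\mathcal E_m}$. Now (7) gives

$$\|Bx_n\|\lesssim\|(I-U^m)Bx_n\|+\|(I-U^{m+1})Bx_n\|\lesssim\sqrt{\mathcal E_m}+\sqrt{\mathcal E_{m+1}}.\qquad\square$$

**Theorem 7.** *Assume (a) and (b), and let $r_m\asymp\log^a(m+1)$ with $0\le a\le8/3$. Then (2) converges strongly to $P_\Gamma x_1$ for every $x_1$.*

*Proof.* Subtracting $P_\Gamma x_1$, we may assume $x_1\perp\Gamma$. For large $j$, take $M=2^j$, $L=2+j^{a/4}$, and $\mathcal M$ as in Lemma 5. Since $2^L\le\sqrt M$, inclusion–exclusion and Lemma 4 give

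$$|\mathcal M|\ge M\prod_{p\le L}(1-1/p)-2^L\gtrsim M/\log L.$$

Define

$$S_j=\sum_{2^j\le m\le2^{j+1}}\mathcal E_m,\qquad\tau_j=\sum_{k=0}^j2^{(k-j)/2}S_k^{1/2}.$$

Young's inequality gives $\sum_j\tau_j^2<\infty$, and Cauchy–Schwarz on each dyadic range gives

$$\sum_{i<\nu_{2M}}\|\xi_i\|\lesssim(Mj^a)^{1/2}\tau_j.\tag{9}$$

We have $L^2\asymp\sqrt{r_m}$ on $\mathcal M$. Hence (4), (7), and (8) show that, for every $\mathcal M'\subset\mathcal M$,

$$\frac1{|\mathcal M|}\Big\|\sum_{m\in\mathcal M'}Bx_{n(m)}\Big\|\lesssim\frac{\log L}{\sqrt{ML}}\,\tau_j.\tag{10}$$

By (6),

$$\|x_n\|^2=\langle x_n,x_1\rangle-\gamma\sum_{i<n}\langle Bx_n,\xi_i\rangle.$$

Average this over $n=n(m)$, $m\in\mathcal M$, and interchange the sums. Apply (10) with $\mathcal M'=\{m\in\mathcal M:n(m)>i\}$, and then (9). If $\bar x_j$ is the average of the $x_{n(m)}$, we obtain

$$\lim_n\|x_n\|^2\le|\langle\bar x_j,x_1\rangle|+O\big(j^{3a/8}(\log j)\tau_j^2\big).\tag{11}$$

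The first term tends to zero, because $\bar x_j$ is bounded, $B\bar x_j\to0$, and $x_1\in\overline{\operatorname{ran}B^*}$. The second has lower limit zero, because $3a/8\le1$, $\sum\tau_j^2<\infty$, and $\sum1/(j\log j)=\infty$. Thus $x_n\to0$. □

We turn to counterexamples, beginning with an informal guide. They use a profile $P(s)$ with $P(0)=1$. Each step costs about $\|P'\|_2^2$, and each change of exponent costs about $\|P\|_2^2$. Over $r$ steps, the best stationary profile costs $\sqrt r$. To lower this to nearly $r^{1/4}$, we use waves that widen the profile and then narrow it just before the exponent changes.

Fix $0<\kappa\le1$. For large $r$, put

$$\ell=\sqrt r,\quad v=r^{-1/4},\quad\rho=\kappa r/2,\quad\Delta(t)=d(t,\{-\rho,0,\rho\}),\quad\chi(t)=\frac1{\ell+\Delta(t)}.$$

Let $\mathfrak h=L^2(0,1)$, with variable $\alpha$. We identify scalars with constant functions and write $\Pi p=\bar p=\int_0^1p\,d\alpha$. Norms of functions of $s$ are $L^2$ norms, and the subscripts $s,t$ denote derivatives.

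**Lemma 8.** *Let $2\ell\le d\le\rho/20$. There exist an interval $[s_-,s_+]\subset[-r,r]$, a bounded piecewise constant family of self-adjoint operators $G(s)\ge I$ on $\mathfrak h$, and compactly supported functions $p,c,f,\eta:[-\rho,\rho]\times\mathbb R\to\mathfrak h$, with $p,c$ Lipschitz, having the following properties. Here $\Omega^*=[s_--\ell,s_++\ell]$ and $\Omega=\Omega^*\setminus[s_-,s_+]$.*

(I) *We have $p=1$ on $\Omega$, $c=0$ off $\Omega^*$, $f=0$ off $\Omega$, and $\int_{-\rho}^\rho f\,dt=0$. Almost everywhere,*

$$Gp_t+c_s=f\quad\text{on }\mathbb R,\qquad Gc_t+p_s=\eta_s\quad\text{on }\Omega^*.$$

(II) *The squared norms of $p_s,c_s$ are $O(\ell\chi(t))$ for every $t$. The same holds for $p_t,c_t,f,\eta,\eta_s$ for almost every $t$.*

(III) *At $t=\pm\rho$, $\|Gp\|^2+\|Gc\|^2\lesssim\ell$.*

(IV) *On $|s|\le vd$, we have $vG\ge\Pi$, $|\bar p|\le2$, and $|\bar p_s|\lesssim1/(vd)$. There $\bar p=1$ whenever $\Delta(t)\ge10d$.*

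*Proof.* Let $\varphi$ be $0$ on $(-\infty,-\ell]$, $1$ on $[\ell,\infty)$, and affine in between. Put $\Theta=\rho+\ell$ and $\Phi(t)=\varphi(t+\Theta)-\varphi(t)$. For $|t|\le\rho$,

$$\Phi(t)+\Phi(t-\Theta)=1,\qquad\Phi(t)-\Phi(t-\Theta)=b(t):=1-2\varphi(t).$$

Set $s_-=-2d$, $s_+=\Theta-5d$, and

$$G(s)=\begin{cases}1+\alpha,&-2d\le s<-d,\\(1+v^{-1}\mathbf 1_{|s|\le vd})\Pi+2(I-\Pi),&|s|\le d,\\2-\alpha,&d<s\le2d,\\I,&\text{otherwise}.\end{cases}$$

On $[s_-,s_+]$, solve $GR^\pm_t\pm R^\pm_s=0$ with $R^+(t,s_-)=R^-(t,s_+)=\Phi(t)$ for all real $t$.

These solutions are explicit compositions of time delays. Crossing $[-2d,-d]$ delays the component $\alpha$ by $(1+\alpha)d$, and crossing $[d,2d]$ delays it by $(2-\alpha)d$. On $[-d,d]$ the components in the ranges of $\Pi$ and $I-\Pi$ travel separately, and each is delayed by $4d$ in total. The whole interval therefore acts as a pure delay by $\Theta$.

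Put $p=R^++R^-$ and $c=R^+-R^-$. They satisfy the homogeneous equations of (I) on $[s_-,s_+]$, with $p(t,s_\pm)=1$ and $c(t,s_\pm)=\mp b(t)$. At distance $\varsigma>0$ from the interval, on the side of $s_\pm$, define

$$p=\min\{1,(2-\varsigma/\ell)_+\},\qquad c=\mp b(t)\big(1-\varsigma/\lambda(t)\big)_+,\qquad\lambda(t)=\sqrt{\ell+|t|}\le\ell.$$

Then $f=b\lambda^{-1}\mathbf 1_{0<\varsigma<\lambda}$, which is odd in $t$. Let $\eta$ be continuous in $s$, vanish on $[s_-,s_+]$, satisfy $\eta_s=c_t$ on $\Omega$, and return affinely to zero on $\ell\le\varsigma\le2\ell$. This gives (I).

For $|s|\le d$, each of $\Pi R^\pm$ is an average of $\Phi$ over an interval of delays of length $d$. Its time derivative is therefore at most $1/d$ in modulus. The delays lie in $[d,6d]$ for $R^+$ and in $[\Theta-6d,\Theta-d]$ for $R^-$. If $\Delta(t)\ge10d$, the pair $(\Pi R^+,\Pi R^-)$ is consequently $(1,0)$ for $t<0$ and $(0,1)$ for $t>0$. This proves (IV).

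The components $\Pi R^\pm$ on $|s|\le vd$ contribute $O(1/(vd))$ to $\|R^\pm_s\|^2$, and contribute only when $\Delta(t)<10d$. This is $O(\chi/v)$, hence $O(\ell\chi)$. All other components have speed between $1/2$ and $1$ and contribute $O(\|\Phi'\|^2)=O(1/\ell)$. Also $\|R_t^\pm\|\le\|R_s^\pm\|$.

Outside $[s_-,s_+]$, the squared norms of $p_s$ and $c_s=f$ are $O(1/\lambda)$, and $|c_t|\lesssim\lambda^{-2}\mathbf 1_{\varsigma<\lambda}$. Thus $\|\eta\|^2+\|\eta_s\|^2\lesssim\ell/\lambda^2$. Since $1/\ell\le1/\lambda\le\ell/\lambda^2\le\ell\chi$, (II) follows.

Finally, $\Phi$ is supported in $[-\rho-2\ell,\ell]$. At $t=\pm\rho$, the bounded functions $p,c$ are therefore supported within $2\ell$ of $\{s_-,s_+\}$, where $G\le2I$. This proves (III). □

**Theorem 9.** *Let $0<\gamma<1$, and suppose that one of the following holds:*

(A) $r_m=\lceil(1+\lfloor\log_2m\rfloor)^a\rceil$ *with $a>8/3$;*

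(B) $r_m\asymp r_{m'}$ *for $m\le m'\le2m$, $r_m\lesssim m^4$, and $\sum_m m^{-1}r_m^{-1/4}<\infty$.*

*Then there are separable real Hilbert spaces $H_1,H_2$, a linear isometry $A$, an orthogonal operator $T$ satisfying (3) with $c_0=1$, and a point $x_1$ for which (2) does not converge strongly.*

*Proof.* We construct complex spaces and regard them as real at the end. This does not change adjoints.

*Step 1: Scales and multipliers.* Put $M_j=2^{j/100}$, and call $[M_j,M_{j+1})$ *epoch $j$*. We use only $j\ge j_0$, with $j_0$ large. Suppressing the index $j$, write $M=M_j$, $r=r_{\lceil M\rceil}$, and

$$\Lambda=\begin{cases}r^{1/4}\log^2r&\text{in case (A)},\\\sqrt r&\text{in case (B)},\end{cases}\qquad y^2=\frac1{M\sqrt{\Lambda r}}.$$

Throughout the epoch, $r_m=r$ in case (A) and $r_m\asymp r$ in case (B). In both cases,

$$y_j\asymp y_{j+1},\qquad y_j\le1,\qquad r/M^2\lesssim\Lambda,\qquad\sum_j\sqrt{\Lambda/r}<\infty.\tag{12}$$

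Let $\{e_j\}$ be the standard basis of $\ell^2$. Define a curve of unit vectors by

$$u(2^{(j+\tau)/100})=\cos(\pi\tau/2)e_j+\sin(\pi\tau/2)e_{j+1},\qquad0\le\tau\le1.$$

Then $\|u(q)-u(q')\|\lesssim|\log(q/q')|$, and $u(q)\rightharpoonup0$ as $q\to\infty$.

Let $W=[2^{-1/100},2^{2/100}]$, and let $w^\circ$ be the point of $W$ nearest to $w\in\mathbb R$. For $\sigma\in\{1,2\}$, put

$$\zeta_\sigma(w)=-e^{i\pi\sigma/(Mw^\circ)},\qquad\beta_\sigma(w)=\sqrt{w^\circ/(\pi\sigma)},\qquad\zeta_0=-e^{i\pi/(2M)}.$$

With $\omega=m/M$, we have $\zeta_\sigma^m=(-1)^{m+\sigma}\exp(i(\omega-w^\circ)/\beta_\sigma^2)$. Hence, if $|\log_2\omega|\le1/20$,

$$\begin{gathered}|1-\zeta_0^m|\ge1,\qquad|1-\zeta_\sigma^m|\gtrsim|w-\omega|\ \text{ on }W,\\|1-\zeta_\sigma^m|\ge1\ \text{ on }\mathbb R\quad\text{if }m\not\equiv\sigma\pmod2.\end{gathered}\tag{13}$$

If $m$ lies in epoch $j$, then $\omega$ lies in $W$ and is bounded away from its endpoints. If also $m\equiv\sigma\pmod2$, Taylor's formula gives, for all real $w$,

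$$|1-\zeta_\sigma^m|\asymp\delta,\qquad\beta_\sigma^2(1-\zeta_\sigma^m)=i(w-\omega)+O(\delta|w-\omega|),\tag{14}$$

where $\delta=\min\{1,|w-\omega|\}$.

*Step 2: The spaces and operators.* Let $K$ be $1$ on $[-1/2,1/2]$, $0$ off $[-1,1]$, and affine on the two remaining intervals.

In case (A), let $d_k=2^k\ell$, and let $J\lesssim\log r$ be maximal with $d_J\le\rho/20$. Apply Lemma 8 with $d=d_k$ for $1\le k\le J$, marking its objects by a superscript $k$. Put $K_k(s)=K(s/(vd_k))$ for $0\le k\le J$. The constant $\kappa$ is chosen below. In case (B), put $J=0$ and $K_0(s)=K(s/\sqrt r)$.

The space $H_1$ is the orthogonal sum of $\ell^2$, with variable $X$, and one space for each epoch. An element of the latter consists of

$$h_\sigma\in L^2(\mathbb R),\quad p_{\sigma k}\in L^2(\mathbb R;\mathfrak h),\quad c_{\sigma k}\in L^2(\Omega^{*k};\mathfrak h),\quad V_k\in L^2(\Omega^k;\mathfrak h),$$

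for $\sigma=1,2$ and $1\le k\le J$, with $c_{\sigma k}$ extended by zero. Its squared norm is

$$y^2\Big(\sum_\sigma\|h_\sigma\|^2+v\sum_{\sigma,k}\big(\langle G^kp_{\sigma k},p_{\sigma k}\rangle+\langle G^kc_{\sigma k},c_{\sigma k}\rangle\big)+vr^2\sum_k\|V_k\|^2\Big).$$

Define

$$E_\sigma=K_1\bar p_{\sigma1}+\sum_{k=2}^J(K_k-K_{k-1})\bar p_{\sigma k},\qquad P_\sigma=h_\sigma+(1-K_0)E_\sigma,\tag{15}$$

with $E_\sigma=0$ if $J=0$. Let hats denote the unitary Fourier transform, with kernel $(2\pi)^{-1/2}e^{-iws}$. Restoring the epoch index, put

$$N=(2\pi)^{-1/2}\sum_{j,\sigma}\int_W\widehat P_{j,\sigma}(w)\,u(M_jw)\,dw.$$

This is defined coordinatewise, since epoch $j$ affects only the coordinates $j-1,\ldots,j+2$.

We define a linear map $D$ from $H_1$ into an orthogonal sum, together with a unitary $T_0$ on that sum. For each epoch and each $\sigma,k$, the components are as follows.

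| Type | Component of $Dx$ | $T_0$ multiplies by |
|---|---|---|
| 1 | $y(\widehat P_\sigma,\widehat P_\sigma)$ and $y(\widehat E_\sigma,\widehat E_\sigma)$ | $(\zeta_\sigma,\zeta_\sigma^{-1})$ |
| 2 | $y\sqrt{v/2}\,\beta_\sigma(\widehat p_{\sigma k}+\widehat c_{\sigma k},\ \widehat p_{\sigma k}-\widehat c_{\sigma k})$ | $(\zeta_\sigma,\zeta_\sigma^{-1})$ |
| 3 | $y\sqrt v\,(V_k-p_{1k}-p_{2k})$ on $\Omega^k$ | $\zeta_0$ |
| 4 | $y(X_j-N_j)$ | $\zeta_0$ |

The coefficients of the $\bar p_{\sigma k}$ in $E_\sigma$ are nonnegative, sum to at most one, and are supported where $vG^k\ge\Pi$. Hence

$$\|E_\sigma\|^2\le v\sum_k\langle G^kp_{\sigma k},p_{\sigma k}\rangle.$$

With (12), this gives $\|D\|\le C_0/2$ for some $C_0\ge1$ independent of $\kappa$ and $j_0$. Choose $\kappa=\gamma/C_0^2$, then choose $j_0$, and set

$$Ax=\big(Dx/C_0,\ (I-D^*D/C_0^2)^{1/2}x\big),\qquad T=T_0\oplus I.$$

The map $A$ is an isometry. All the multipliers are close to $-1$, so (3) holds with $c_0=1$. Iteration (2) becomes

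$$x_{n+1}=x_n-\kappa D^*(I-T_0^{m_n})Dx_n.\tag{16}$$

Every step is invertible, since $2\kappa\|D\|^2\le1/2$. Write $[x]_m=\|(I-T_0^m)Dx\|$. Lemma 6(I) gives

$$\sum_{n\ge n_0}[x_n]_{m_n}^2\lesssim\|x_{n_0}\|^2.\tag{17}$$

*Step 3: Three estimates for arbitrary $x\in H_1$.* Fix a large $m$ in epoch $j$, and let $\sigma\equiv m\pmod2$. Let $\tilde p_k,\tilde c_k,\tilde V_k$ be the components $p_{\sigma k},c_{\sigma k},V_k$ of $x$ multiplied by $e^{-i\omega s}$. Put $|g|_*^2=\int\min\{1,w^2\}|\widehat g|^2dw$.

Use type 2 with (14). Then use type 3, and type 2 for the other parity, with (13). This gives

$$y^2v\sum_k\big(|\tilde p_k|_*^2+|\tilde c_k|_*^2+\|\tilde p_k-\tilde V_k\|_{L^2(\Omega^k)}^2\big)\lesssim[x]_m^2.\tag{18}$$

Since $\|h_\sigma\|\le\|P_\sigma\|+\|E_\sigma\|$, types 1 and 2 and (13) give, for either sign,

$$y^2\|h_\sigma\|^2+y^2v\sum_k\big(\|p_{\sigma k}\|^2+\|c_{\sigma k}\|^2\big)\lesssim[x]_{m\pm1}^2.\tag{19}$$

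The third estimate is

$$|\langle X,u(m+1)-u(m)\rangle|\lesssim\frac{[x]_m}{yM}+\frac{\|x\|}{M^2}.\tag{20}$$

To prove it, write $u(m+1)-u(m)=O(M^{-2})u(m)+g$, where $g\perp u(m)$, $\|g\|\lesssim1/M$, and $g\in\operatorname{span}\{e_j,e_{j+1},e_{j+2}\}$. Type 4 and (13) bound $\langle X-N,g\rangle$ by $O([x]_m/(yM))$.

Only epochs $j'$ with $|j'-j|\le3$ contribute to $\langle N,g\rangle$. For these epochs, both parities $\sigma'$, and $w\in W$,

$$|\langle u(M_{j'}w),g\rangle|=|\langle u(M_{j'}w)-u(m),g\rangle|\lesssim M^{-1}|1-\zeta_{j',\sigma'}^m(w)|,$$

again by (13). Type 1 and Cauchy–Schwarz now give (20).

*Step 4: Test vectors.* For $\nu_m\le n\le\nu_{m+1}$, define $z_n\in H_1$ as follows. Its $\ell^2$ component is

$$u(m)+\frac{n-\nu_m}{r_m}\big(u(m+1)-u(m)\big).$$

In epoch $j$, with $t_n=-\rho+\kappa(n-\nu_m)$, its components $h_\sigma,p_{\sigma k},c_{\sigma k},V_k$ are $e^{i\omega s}$ times

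$$K_0,\qquad p^k(t_n),\qquad c^k(t_n),\qquad1-r^{-2}\int_{-\rho}^{t_n}f^k\,dt,$$

respectively. All other components vanish. In case (A), $t_n$ runs from $-\rho$ to $\rho$.

Let $e^{i\omega s}E$ and $e^{i\omega s}P$ be the functions (15) for $z_n$. Then $P(0)=1$. In case (B), $E=0$ and $\|P_s\|^2\lesssim r^{-1/2}$. In case (A),

$$\|P_s\|^2+\|E_s\|^2\lesssim\chi(t_n)/v.\tag{21}$$

Indeed, let $k_0\in[1,J]$ be maximal with $10d_{k_0}\le\Delta(t_n)$, taking $k_0=0$ if there is none. If $k_0\ge1$, Lemma 8(IV) makes the first $k_0$ terms of $E$ telescope to $K_{k_0}$. Moreover, $E=1$ on the support of $K_0$, so $P=E$. Whether or not $k_0=0$, the same part of the lemma bounds both derivative norms by $O(\sum_{k\ge k_0}(vd_k)^{-1/2})$. Since $d_{k_0}\gtrsim\ell+\Delta(t_n)$, (21) follows.

Now evaluate $P,E$ for $z_{n+1}$, and put

$$q_n^2=\|P_s\|^2+\|E_s\|^2+M^{-2}+Jv\ell\chi(t_{n+1}).$$

In case (A), $v\ell=1/v=r^{1/4}$ and $\sum_n\chi(t_n)\lesssim\log r$. Thus, in both cases,

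$$\sum_{\nu_m\le n<\nu_{m+1}}q_n^2\lesssim\Lambda.\tag{22}$$

*Step 5: One step of the iteration.* With $x=x_n$, (16) gives

$$\langle x_{n+1},z_{n+1}\rangle-\langle x_n,z_n\rangle=\langle x,z_{n+1}-z_n\rangle-\kappa\langle(I-T_0^m)Dx,Dz_{n+1}\rangle.$$

We claim that the modulus of this expression is

$$\lesssim\Big(yq_n+\frac1{yMr}\Big)[x]_m+\frac{\|x\|}{M^2r}.\tag{23}$$

The $\ell^2$ part of the first pairing is covered by (20). In the second pairing, the two coordinates of type 1 combine to give the multiplier $2-\zeta_\sigma^m-\zeta_\sigma^{-m}=|1-\zeta_\sigma^m|^2$. By (14), they contribute $O(y(\|P_s\|+\|E_s\|)[x]_m)$.

Since $p^k=1$ on $\Omega^k$, the type 3 part of $Dz_{n+1}$ has norm $O(y\sqrt{Jv}/r)$, which is $O(yq_n)$. For type 4, Fourier inversion and $P(0)=1$ show that the vector $N$ belonging to $z_{n+1}$ satisfies

$$N-u(m)=(2\pi)^{-1/2}\int_{\mathbb R}\widehat P(w-\omega)\big(\mathbf 1_W(w)u(Mw)-u(m)\big)\,dw.$$

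The vector in parentheses has norm $O(\delta)$, so Cauchy–Schwarz gives $\|N-u(m)\|\lesssim\|P_s\|$. The type 4 part of $Dz_{n+1}$ therefore also has norm $O(yq_n)$.

It remains to combine type 2 with the $p,c,V$ parts of the first pairing. Fix $k$, omit it from the notation, and write $t'=t_{n+1}$. By (14), type 2 contributes

$$\kappa y^2v\big(\langle\tilde p,c_s(t')\rangle+\langle\tilde c,p_s(t')\rangle\big)$$

with an error

$$O\big(y^2v(|\tilde p|_*+|\tilde c|_*)(\|p_s(t')\|+\|c_s(t')\|)\big).$$

By Lemma 8(I), and because $\tilde c$ is supported in $\Omega^*$, the first pairing contributes

$$y^2v\int_{t_n}^{t'}\big(\langle\tilde p,f-c_s\rangle+\langle\tilde c,\eta_s-p_s\rangle-\langle\tilde V,f\rangle\big)\,dt.$$

Apart from the error, the sum is

$$y^2v\int_{t_n}^{t'}\Big(\langle\tilde p-\tilde V,f\rangle+\langle\tilde p,(c(t')-c)_s\rangle+\langle\tilde c,(\eta+p(t')-p)_s\rangle\Big)\,dt.$$

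Plancherel's theorem gives $|\langle g,\psi_s\rangle|\le|g|_*(\|\psi\|+\|\psi_s\|)$. Apply this with Lemma 8(II), noting that $\chi(t)\asymp\chi(t')$ on $[t_n,t']$. Summing over $k$ with (18) bounds these terms and their errors by $O(y\sqrt{Jv\ell\chi(t')}\,[x]_m)$. This proves (23).

*Step 6: Summation.* Let $V^{(m)}\in H_1$ have the components $V_k=e^{i\omega s}$ in the epoch of $m$, and no others. Put $Z_m=u(m)+V^{(m)}$.

In case (B), $V^{(m)}=0$. In case (A), $\|V^{(m)}\|\lesssim yr^2$, and $\|V^{(m+1)}-V^{(m)}\|\lesssim yr^3/M$ within an epoch. There $y$ decays exponentially in $j$, whereas $r$ grows polynomially. In both cases, therefore,

$$Z_m\rightharpoonup0,\qquad\|Z_m\|\to1,\qquad\sum_m\varepsilon_m<\infty,$$

where $\varepsilon_m=m^{-2}+\|V^{(m+1)}-V^{(m)}\|$.

Since $\int f^k\,dt=0$, the first and last test vectors for the exponent $m$ differ from $u(m)+V^{(m)}$ and $u(m+1)+V^{(m)}$ only in their $h,p,c$ components. By (19) and Lemma 8(III), the pairing of these components with any $x$ is $O(y\sqrt\Lambda\,[x]_{m\pm1})$. We use $m-1$ at the first vector and $m+1$ at the last.

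Put

$$\mu_m=y\sqrt\Lambda=\frac1{yM\sqrt r},\qquad\mathcal F_m=[x_{\nu_m}]_{m-1}^2+\sum_{n=\nu_m}^{\nu_{m+1}}[x_n]_{m_n}^2.$$

Summing (23) and using (22), we obtain

$$|\langle x_{\nu_{m+1}},Z_{m+1}\rangle-\langle x_{\nu_m},Z_m\rangle|\lesssim\mu_m\mathcal F_m^{1/2}+\varepsilon_m\|x_{\nu_m}\|.\tag{24}$$

As $\mu_m^2=M^{-1}\sqrt{\Lambda/r}$, (12) gives $\sum\mu_m^2<\infty$. By (16), $[x_{\nu_m}]_{m-1}\lesssim[x_{\nu_m-1}]_{m-1}$. Use this for $m>m_0$, and use $[x]_{m_0-1}\lesssim\|x\|$ for $m=m_0$. Then (17) gives

$$\sum_{m\ge m_0}\mathcal F_m\lesssim\|x_{\nu_{m_0}}\|^2.$$

Consequently, the sum of (24) over $m\ge m_0$ is $o(1)\|x_{\nu_{m_0}}\|$ as $m_0\to\infty$, uniformly over all orbits.

Fix a sufficiently large $m_0$. Since the steps are invertible, we can choose $x_1$ with $x_{\nu_{m_0}}=Z_{m_0}$. Then $|\langle x_{\nu_m},Z_m\rangle|\ge1/2$ for all $m\ge m_0$. Because $Z_m\rightharpoonup0$, the sequence $\{x_n\}$ has no strong limit. □

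**Example 10.** The triangular rule $r_m=m$ satisfies (B). Take $A,T,x_1$ from Theorem 9, and put $S_i=I$ and $T_i=T$ in algorithm (15) of [2]. All these mappings are linear isometries, $C=H_1$, and $Q=F(T)$. In the notation of that algorithm,

$$d(x_n,C)\le\|u_n-S_1u_n\|,\qquad d(Ax_n,Q)\le\|Ax_n-T_1Ax_n\|$$

for every $n$, yet $\{x_n\}$ does not converge strongly. Thus $d(x_n,\Gamma)$ cannot be replaced by $d(x_n,C)$ in the hypothesis of [2, Theorem 8], even for constant families of linear isometries. For the same data, the rule $r_m=1$ gives strong convergence by Theorem 7.

*Remark 11.* For $a\ge0$, Theorems 7 and 9 show that all rules with $r_m\asymp\log^a(m+1)$ give strong convergence for all data satisfying (a) and (b) if and only if $a\le8/3$. For $a>4$, case (B) supplies a counterexample for every rule of that order. For $8/3<a\le4$, we have proved failure only for the rule in (A), because the waves must be timed to the number of repetitions.
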